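# Minimal Realization of Gaussian Processes on Graphs with Few Cycles and Invertible Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edges must be added to a forest in order to realize a given covariance exactly, when the graph and its hidden nodes are unknown. All nodes have the same state dimension $d$, and all edge couplings are invertible; for scalar states the second condition is automatic. No genericity, girth or correlation decay is assumed. We prove that any two realizations with at most $E$ extra edges, once redundant hidden nodes are removed, coincide outside $\mathcal{O}(E)$ nodes up to changes of hidden coordinates. We then show that a covariance is realizable with $E$ extra edges if and only if all of its marginals on at most $2^{\mathcal{O}(E+1)}$ variables are. This exponential order is necessary for every $d\ge2$. For $N$ variables, such a realization can be found or ruled out in $2^{\mathrm{poly}(d,E)}N^{\mathcal{O}(1)}$ exact real operations, including root extraction. If singular couplings are allowed and $d\ge 2$, no bound on the size of the marginals suffices.

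## 1 Introduction

The embedded trees algorithm of Wainwright, Sudderth and Willsky [1] computes exact error covariances of a Gaussian graphical model. Its cost per iteration is proportional to the number $E$ of edges that must be cut to leave a tree. The same paper shows that one extra edge can markedly improve a multiscale model, and calls for a theory of stochastic realization on graphs with cycles. Such a theory should answer three questions: (i) which covariances can be realized with $E$ extra edges; (ii) how much of a realization is determined by the covariance; and (iii) how a realization with the fewest extra edges can be constructed.

For trees with hidden nodes, the answers are classical. With scalar states, realizability is decided by the tetrad constraints and related inequalities, each involving at most four variables [2, 3]. The tree is unique, and can be recovered efficiently [4, 5]. Recovery extends to vector states under full-rank conditions [6], and there are efficient realization methods for a prescribed tree [7].

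Less is known in the presence of cycles. Anandkumar and Valluvan [8] recover latent graphs under assumptions of large girth and correlation decay. Liu and Willsky [9] fit a tree together with a few hidden feedback nodes by an alternating procedure. The closest finiteness results concern factor analysis, where the graph is fixed. Draisma [10] showed that marginals of bounded size determine the Zariski closure of that model, and Drton and Xiao [11] treated the model itself, inequalities included, for one or two factors.

Cycles create two difficulties. Contributions from different paths can cancel, so that a rank condition on the covariance need not reflect a separation in the graph. Moreover, the hidden variables must have a positive definite joint covariance, which is a global constraint.

This paper answers all three questions for exact realization with a common state dimension and invertible couplings. We first prove a uniqueness theorem that holds for all parameter values. We use it to transplant pieces of one realization into another, which yields both a local test and an algorithm. We then show by example that the size of the test has the right exponential order for vector states, and that invertibility cannot be dropped.

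## 2 Realization fundamentals

### 2.1 Problem formulation

Fix $d\ge1$. A *model* is a zero-mean Gaussian process with a state $x_a\in\mathbb{R}^d$ at each node $a$ of a finite simple graph. Its inverse covariance $J$ is positive definite. For $a\ne b$, the block $J_{ab}$ is **invertible** if $ab$ is an edge, and zero otherwise. We write

$$\beta=\#\text{edges}-\#\text{nodes}+\#\text{components}$$

for the number of edges that must be cut to leave a forest.

Let $P\succ0$ be the covariance of $N$ variables in $\mathbb{R}^d$, indexed by a set $V$. A model *realizes* $P$ if its nodes include $V$ and its marginal covariance on $V$ is $P$. Nodes in $V$ are *visible*, and the others are *hidden*. Define $\mathrm{cyc}(P)$ as the least value of $\beta$ over all realizations. For $W\subseteq V$, the marginal $P_W$ satisfies $\mathrm{cyc}(P_W)\le\mathrm{cyc}(P)$. Throughout, the constants in $\mathcal{O}(\cdot)$ are absolute.

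### 2.2 Using graph structure

A *leaf* is a node of degree one. In a graph with $\lambda$ leaves, summing $\deg-2$ over the non-isolated nodes gives

$$\sum_{\deg a\ge3}\deg a\le 6\beta+3\lambda. \qquad (1)$$

Hence the nodes of degree two form $\mathcal{O}(\beta+\lambda)$ paths or cycles. Also, at most $L\beta$ nodes lie on cycles of length at most $L$. Indeed, if such cycles are collected one at a time, each cycle containing a new node raises the value of $\beta$ for their union.

We may marginalize a hidden node of degree at most one, or of degree two with nonadjacent neighbors. This preserves $\beta$ and the invertibility of couplings. A realization is *reduced* if neither operation applies. Its hidden nodes then have degree at least three, except for at most $3\beta$ nodes of degree two on triangles. By (1), it has $\mathcal{O}(N+\beta)$ nodes.

A singular nonzero block $J_{ab}$ can be simulated at the price of one cycle. Add a hidden node $z$ with $J_{zz}=I$ and $J_{za}=J_{zb}=\epsilon I$, and add $\epsilon^2I$ to the four blocks indexed by $a,b$. Marginalizing $z$ restores $J$, and $J_{ab}+\epsilon^2I$ is invertible for suitable $\epsilon$. In particular, $\mathrm{cyc}(P)$ is finite.

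A *function* $Y$ assigns a $d\times d$ matrix to each node. It is *harmonic* at $a$ if $(JY)_a=0$. For example, $a\mapsto\mathrm{Cov}(x_a,x_u)$ is harmonic except at $u$. If $Y$ is harmonic on a set $B$ with outside neighbors $\partial B$, then

$$Y_B=\Lambda Y_{\partial B},\qquad \Lambda=-J_{BB}^{-1}J_{B,\partial B}, \qquad (2)$$

and $\Lambda$ is also the regression matrix of $x_B$ on $x_{\partial B}$.

If $B$ induces a tree, every block of $J_{BB}^{-1}$ is invertible. This is because, in a rooted tree model, the regression of a child on its parent is a positive definite matrix times minus the coupling. A *branch at $q$* is a component of the graph minus $q$ that is a tree and is joined to $q$ by exactly one edge. For a branch, each block of $\Lambda$ is therefore invertible. Thus two functions that are harmonic on a branch at $q$, and agree at one of its nodes, also agree at $q$.

## 3 Uniqueness of realizations

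### 3.1 Localized functions

A nonzero function $F$ is *localized* on $A\subseteq V$ if $F$ vanishes outside $A$ and $PF$ vanishes on $V\setminus A$. This property depends only on $P$. In any realization, $Y=J^{-1}F$ agrees with $PF$ on $V$. Two visible leaves with a common neighbor support a localized function. The next lemma limits how often cancellation can imitate this situation.

**Lemma 1.** Consider a realization whose hidden nodes all have degree at least three. Let $F_1,\dots,F_m$ be localized on disjoint pairs $A_1,\dots,A_m$. For all but $\mathcal{O}(\beta)$ indices $i$, the support of $J^{-1}F_i$ is contained in $A_i$ and consists of nodes of degree at most one.

*Proof.* Fix a pair $A$ and put $Y=J^{-1}F$. Let $\Gamma$ be the subgraph formed by all edges meeting the support of $Y$. We make two observations.

First, every leaf of $\Gamma$ lies in $A$. A support node outside $A$ is hidden, and so has degree at least three in $\Gamma$. Any other node $z\notin A$ satisfies $\sum_{c\ne z}J_{zc}Y_c=0$, and so cannot have exactly one neighbor in the support.

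Second, every connected component $B$ of the support meets $A$, since otherwise $J_{BB}Y_B=0$.

If $\Gamma$ is a forest, it is empty or is a path joining the two points of $A$, and the conclusion holds. It remains to count the pairs for which $\Gamma$ has a cycle.

Recall that the 2-core of a graph is its largest subgraph of minimum degree at least two. Let $K$ be the 2-core of the whole graph, and let $\Gamma_0\subseteq K$ be that of $\Gamma$. Let $\Sigma$ be the set of nodes of degree at least three in $K$. Let $\Sigma'$ consist of $\Sigma$ and all nodes on cycles of length at most ten. By Section 2.2,

$$\sum_{z\in\Sigma'}(\deg_K z+3)=\mathcal{O}(\beta). \qquad (3)$$

The edges of $\Gamma$ outside $\Gamma_0$ form a forest. Each of its trees contains at most one node of $\Gamma_0$, and its other leaves lie in $A$. Hence this forest has at most two trees, maximum degree at most three, and at most one node of degree three. It follows that each support node $z$ has degree at most $\deg_Kz+3$. A hidden support node outside $\Sigma$ is either a point where one of these trees meets $\Gamma_0$, or the node of degree three. Thus at most five support nodes lie outside $\Sigma$, and each has degree at most five.

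Every edge of a cycle in $\Gamma$ meets the support. If the support avoids $\Sigma$, the cycle therefore has length at most ten. In either case the support meets $\Sigma'$. By the second observation, some point of $A$ is reached by a path that starts at a node $z\in\Sigma'$ of degree at most $\deg_Kz+3$, and continues through at most five nodes of degree at most five. By (3), there are $\mathcal{O}(\beta)$ such paths in the graph. Since the pairs are disjoint, the result follows. ∎

### 3.2 Comparison of two realizations

The following theorem plays the role of the state-space isomorphism theorem of linear systems. Its proof strips off leaves, as is done for latent trees [4, 5] and resistor networks [12].

**Theorem 1.** Let $R$ and $S$ realize the same covariance, with invertible couplings. Let $k$ be $\beta(R)+\beta(S)$ plus their total number of hidden nodes of degree at most two. After invertible changes of coordinates at hidden nodes of $S$, a set $M\supseteq V$ of nodes of $R$ can be identified with nodes of $S$ so that:

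(a) $x_M$ has the same distribution in both models;

(b) all but $C_0k$ nodes of each model are *shared*, meaning that they and their neighbors lie in $M$, and that their block rows of $J^R$ and $J^S$ coincide.

Here $C_0$ is an absolute integer constant. The identification can be computed in polynomially many arithmetic operations.

For reduced realizations with $\beta\le E$, we have $k\le8E$. The linear order is necessary: for scalar states, compare $E$ disjoint three-leaf stars with the triangles obtained by marginalizing their centers.

*Proof.* To each hidden node of degree at most two, attach three new hidden nodes forming a four-node clique with it. Specify them by a conditional distribution, so that the old marginal is unchanged. Now all hidden degrees are at least three, and $\beta(R)+\beta(S)\le3k$.

*Step 1: removing common leaves.* Suppose that $a$ is a leaf in both models and $J^R_{aa}=J^S_{aa}$. In each model, $x_a=Lx_p+n$, where $p$ is the neighbor of $a$ and $L$ is invertible. The noise $n$ has covariance $J_{aa}^{-1}$ and is independent of all other nodes. Therefore $(Lx_p,x_{V\setminus a})$ has the same distribution in both models.

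If $p$ is visible in one model, positive definiteness forces the other to have the same $p$ and the same $L$. Otherwise, we change coordinates in $S$ to make the two matrices $L$ equal, identify the two neighbors, and declare them visible. In either case we then marginalize $a$. The degrees of the remaining hidden nodes do not change.

Repeat this step as long as possible, and let $M$ be the set of nodes that were ever visible. Restoring the leaves in reverse order proves (a). In Steps 2 and 3, the symbols $R,S,V$ refer to the final models. We show that they have only $\mathcal{O}(k)$ edges at hidden nodes.

We use the following consequence of termination.

(∗) Let $a$ be a leaf of $R$. Let $Y$ be a function on $R$ that is invertible at $a$ and zero at its neighbor, with $F=J^RY$ supported on $V$. Put $Y^S=(J^S)^{-1}F$. Then in $S$, either $a$ has degree at least two, or $Y^S$ is nonzero at a neighbor of $a$.

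Indeed, $Y^S=Y$ on $V$. If (∗) failed, then $J^S_{aa}Y_a=F_a=J^R_{aa}Y_a$, so that $J^S_{aa}=J^R_{aa}$. If $a$ were a leaf of $S$, it could be removed. If it were isolated in $S$, its covariance would be $(J^R_{aa})^{-1}$, which is impossible for a leaf of $R$.

*Step 2: counting leaves.* A *cherry* is either a leaf $a$ together with a visible neighbor $b$, or two leaves $a,b$ with a common neighbor $z$. For a cherry of $R$, set $Y_a=I$. In the first case set $Y_b=0$, and in the second set $Y_b=-J_{zb}^{-1}J_{za}$. Let $Y$ vanish elsewhere. Then $F=J^RY$ is localized on $\{a,b\}$.

Take any family of disjoint cherries of $R$. By Lemma 1 and (∗), all but $\mathcal{O}(k)$ of them have $Y_b\ne0$ and form an isolated edge of $S$. So the family has $\mathcal{O}(k)$ cherries of the first kind. By symmetry, the same bound holds in $S$. An isolated edge of $S$ is a cherry of the first kind, so the whole family has size $\mathcal{O}(k)$. The same is again true in $S$.

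Call a leaf *simple* if its neighbor is hidden and carries no other leaf. Grouping leaves by their neighbors shows that each model has $\mathcal{O}(k)$ leaves that are not simple. Delete the simple leaves, and call the remaining graph the *skeleton*. It has $\mathcal{O}(k)$ leaves. By (1), its nodes of degree other than two have total degree $\mathcal{O}(k)$.

Each skeleton node of degree two has a visible *label*: itself if it is visible, and its simple leaf otherwise. Call a node *deep* if it is the middle of a path of thirteen skeleton nodes of degree two. All but $\mathcal{O}(k)$ non-isolated skeleton nodes are deep. Consequently, all but $\mathcal{O}(k)$ visible nodes are isolated or label a deep node.

*Step 3: counting deep hidden nodes.* Let $h_0$ be a deep hidden node of $R$ with label $a$. We claim that in $S$, the node $a$ is neither isolated nor the label of a deep node.

Let $h_0,h_1,h_2$ be consecutive skeleton nodes, and let $A$ be their set of labels. Set $Y_{h_1}=I$, and $Y=0$ on the rest of the skeleton. For each hidden $h_i$, choose the value at its leaf so that $Y$ is harmonic at $h_i$. Let all other values be zero. Then $F=J^RY$ is localized on $A$, and $Y_a=-J_{h_0a}^{-1}J_{h_0h_1}$ is invertible. By (∗), $a$ is not isolated in $S$.

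Suppose that $a$ labels a deep node $p_0$ of $S$, with surrounding path $p_{-6},\dots,p_6$. Write $y_i=Y^S_{p_i}$. We have $y_0\ne0$, directly if $p_0=a$, and by (∗) otherwise.

If the label of $p_i$ is outside $A$, then $Y^S$ is zero and harmonic at that label, which gives $y_i=0$. If also $|i|\le5$, harmonicity at $p_i$ shows that $y_{i-1}=0$ if and only if $y_{i+1}=0$. In particular, at most three of the $y_i$ are nonzero.

Let $j\ge0$ be least such that $y_{j+1}=y_{j+2}=0$. Then $j\le4$ and $y_j\ne0$, so the labels of $p_j$ and $p_{j+1}$ lie in $A$. Similarly, there is $i\le0$ such that the labels of $p_{i-1}$ and $p_i$ lie in $A$. Since $|A|=3$, we must have $i=j=0$. Thus $A$ is the set of labels of $p_{-1},p_0,p_1$. The same argument applies to the triple extending from $h_0$ in the opposite direction, which has a different set of labels. This contradiction proves the claim.

Hence $R$ has $\mathcal{O}(k)$ deep hidden nodes, and $\mathcal{O}(k)$ edges at hidden nodes. The same holds for $S$.

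*Step 4: conclusion.* Restore the leaves. If a node of $M$ has no neighbor outside $M$ in either model, both of its block rows equal the corresponding row of $\mathrm{Cov}(x_M)^{-1}$. It is therefore shared, and only $\mathcal{O}(k)$ nodes fail this condition. The added clique nodes never enter $M$, so marginalizing them changes no shared row. ∎

By (a), the covariance $P$ determines the conditional means and error covariances at all nodes of $M$, up to coordinates, for any noisy measurements of the visible variables.

## 4 Realization algorithm

### 4.1 Removal of variables

Our aim is to find a variable whose removal does not affect realizability, in the spirit of the irrelevant vertex method [13]. Fix $E\ge0$ and $u\in V$, and let $R$ be a reduced realization of $P_{V\setminus u}$ with $\beta\le E$. Set

$$r=C_0(8E+2)+2,\qquad t=2r+4.$$

A set $U$ of nodes of $R$ is *quiet* if there is a function $g$ on $U\cup\partial U$ that is harmonic on $U$ and satisfies $g_a=P_{au}$ at all visible nodes of $U\cup\partial U$. Informally, $x_u$ then interacts with $U$ only through its boundary. A *pattern* is one of the following:

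(A) a tree component of $R$ whose visible variables are uncorrelated with $x_u$;

(B) a collection of branches at a node $p$, whose union is quiet and has at least $2^t$ nodes;

(C) a path $q_0,\dots,q_{2t}$ such that, for $0<i<2t$, every edge at $q_i$ off the path enters a branch at $q_i$, and such that $U_1\cup\dots\cup U_{2t-1}$ is quiet. Here $U_i$ consists of $q_i$ and those branches.

Since $R$ is reduced, every branch contains a visible leaf. For the same reason, each interior node in (C) is visible or carries a branch off the path.

**Proposition 1.** A pattern determines a nonempty set $D\subseteq V\setminus u$ with the following property. Any realization $T$ of $P_{V\setminus D}$ with $\beta\le E$ can be converted, in polynomially many operations, into a realization of $P$ with $\beta\le E$.

*Proof.* For (A), let $D$ be the visible nodes of the component, and take the disjoint union of the component with $T$.

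In the other cases, $D$ is a single visible node $v$. For (C), take any visible $v\in U_t$. For (B), root the branches at $p$. If the numbers of children sum to at most $t$ along every root-to-leaf path, a tree has at most $2^t$ nodes. This follows by induction from $1+c\,2^{t-c}\le2^t$ for $1\le c\le t$. Our tree, including $p$, is larger, so we can choose a leaf $v$ whose proper ancestors have more than $t$ children in total.

Reduce $T$, and apply Theorem 1 to $R$ and $T$ as realizations of $P_{V\setminus\{u,v\}}$. Here $k\le8E+2$. Let $X$ consist of the unshared nodes of $R$, the node $v$, and the node identified with $u$, if there is one. Then $|X|\le r$.

For $a\in M$, put $g'_a=\mathrm{Cov}_T(x_a,x_u)$. This function is harmonic in $R$ outside $X$. Call a node $q\in M$ *exact* if $g'_q=g_q$. Visible nodes of the pattern other than $v$ are exact. So is any node carrying a branch of the pattern that avoids $X$, because $g$ and $g'$ are harmonic on that branch and agree at a visible leaf.

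Write $g^u=g$, and $g^y_a=\mathrm{Cov}_R(x_a,x_y)$ for visible $y\ne u$. At an exact node $q$,

$$\mathrm{Cov}_T(x_q,x_y)=g^y_q\qquad\text{for all }y\in V\setminus v. \qquad (4)$$

*Pattern (B).* Some proper ancestor $q$ of $v$ is exact. This is clear if one of them is visible. Otherwise, each ancestor other than $p$ has at least two children. At least $t/2>r$ disjoint branches then leave the path from $p$ to $v$, and one of them avoids $X$.

Let $B$ be the branch at $q$ containing $v$. Attach a fresh copy of $B$ to $q$ in $T$, with the conditional distribution it has in $R$. The visible variables of $B$ are now represented by their fresh copies, and their old copies become hidden. The value of $\beta$ is unchanged. Covariances within $B$ are correct because $q\in M$. For $y\in V\setminus B$, the function $g^y$ is harmonic on $B$, so (2) and (4) give the correct covariances between $B$ and $y$.

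*Pattern (C).* If $U_i$ avoids $X$, then $q_i$ is shared and exact. Since $t-1\ge2(r+1)$, there are consecutive indices $i,i+1$ below $t$, and consecutive indices $j-1,j$ above $t$, with this property. Put

$$\ell=(q_i,q_j),\qquad \ell'=(q_{i+1},q_{j-1}),\qquad B=U_{i+1}\cup\dots\cup U_{j-1}.$$

The two edges from $\ell$ to $\ell'$ occur in both models, with the same block diagonal coupling $\Delta$. Delete them from $T$, and attach a fresh copy of $B$ to $\ell$ in their place. Use the blocks $J^R_{BB}$ and $\Delta$ for the copy, and leave all other blocks of $J^T$ unchanged. As before, the visible variables of $B$ move to their fresh copies.

Let $Z$ be the nodes of $T$ outside $\ell$, and let $C$ be $J^T_{Z\ell}$ with the two deleted blocks set to zero. Put $G=(J^T_{ZZ})^{-1}$ and $H=(J^R_{BB})^{-1}$. The conditional distribution of $x_{\ell'}$ given $x_\ell$ is the same in $R$ and $T$. Comparing its covariance and its mean gives

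$$G_{\ell'\ell'}=H_{\ell'\ell'},\qquad (GC)_{\ell'}+G_{\ell'\ell'}\Delta=H_{\ell'\ell'}\Delta.$$

Hence $(GC)_{\ell'}=0$. Both before and after the modification, the Schur complement onto $\ell$ is therefore

$$J^T_{\ell\ell}-C^{\top}GC-\Delta^{\top}H_{\ell'\ell'}\Delta.$$

So the new matrix is positive definite, and the distribution of $x_\ell$ is unchanged.

Now let $y\in V\setminus B$. Since $g^y$ is harmonic on $B$, equations (2) and (4) show that $x_y$ and $x_{\ell'}$ are conditionally uncorrelated in $T$ given $x_\ell$. For $y\notin\ell$ this means $G_{y\ell'}=0$, so deleting the two edges does not change the regression of $x_y$ on $x_\ell$. Conditional covariances on $Z$ do not change either. Thus the joint distribution of $x_\ell$ and $x_{V\setminus B}$ is preserved. Given $x_\ell$, the fresh copy of $B$ is independent of the rest and is distributed as in $R$. By (2) and (4), all remaining covariances are correct.

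Finally we count cycles. Let $T_0$ be $T$ without the two edges. The block of $G$ joining $q_{i+1}$ to $q_{j-1}$ equals that of $H$ and is invertible, so these nodes are connected in $T_0$. Attaching $B$ raises $\beta(T_0)$ by at most one, and does so only if $q_i$ and $q_j$ are connected in $T_0$. In that case the two deleted edges also closed a cycle. Hence the new value of $\beta$ is at most $\beta(T)$. ∎

**Proposition 2.** There is a number $h(E)=2^{\mathcal{O}(E+1)}$ with the following property. If $|V|>h(E)$ and $\mathrm{cyc}(P_W)\le E$ for every proper subset $W$ of $V$, then $R$ contains a pattern. Whenever a pattern exists, one can be found in polynomially many operations.

*Proof.* Hidden nodes of $R$ have degree at least two, and the sum of $\deg-2$ over all nodes is at most $2E$. Taking $h(E)\ge2E+1$, we obtain a visible node $w$ of degree at most two. Let $S$ be a reduced realization of $P_{V\setminus w}$ with $\beta\le E$, and apply Theorem 1 on $V\setminus\{u,w\}$.

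Set $g_a=\mathrm{Cov}_S(x_a,x_u)$ for $a\in M\setminus w$, set $g_w=P_{wu}$, and let $g$ vanish elsewhere. Then $g_a=P_{au}$ at every visible node. The function $g$ is harmonic in $R$, except possibly at unshared nodes, at $w$ and its neighbors, and at the node identified with $u$. Call these at most $r+2$ nodes *bad*. Any set without bad nodes is quiet.

If a tree component has no bad node, then $g$ vanishes on it, and we have pattern (A). Otherwise, repeatedly delete leaves that are not bad, and call the remaining graph $K$. Its nodes of degree at most one are bad, and the deleted nodes form branches at nodes of $K$. By (1), $K$ consists of $\mathcal{O}(E+1)$ nodes together with $\mathcal{O}(E+1)$ paths of nodes that have degree two and are not bad.

A path with at least $2t+1$ nodes gives pattern (C). If there is none, then $|K|=\mathcal{O}((E+1)t)$. Unless pattern (B) occurs, $R$ has at most $2^t|K|$ nodes. This defines $h(E)$.

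For the search, note that quietness is a linear feasibility problem. A path as in (C) is determined by $q_0,q_1,q_{2t}$. A quiet branch at $p$ determines the value $g_p$, so for (B) it suffices to group the quiet branches at each node by this value. Pattern (A) is checked directly. ∎

### 4.2 Local tests for realizability

**Theorem 2.** For models with a common state dimension and invertible couplings, $\mathrm{cyc}(P)\le E$ if and only if $\mathrm{cyc}(P_W)\le E$ for every $W\subseteq V$ with $|W|\le h(E)$. The bound $h(E)=2^{\mathcal{O}(E+1)}$ depends on neither $N$ nor $d$.

*Proof.* Necessity is clear. Conversely, suppose $\mathrm{cyc}(P)>E$, and replace $V$ by a minimal subset with this property. If $|V|>h(E)$, choose any $u$ and a reduced realization $R$ of $P_{V\setminus u}$ with $\beta\le E$. Proposition 2 supplies a pattern. By minimality, $\mathrm{cyc}(P_{V\setminus D})\le E$, so Proposition 1 gives $\mathrm{cyc}(P)\le E$, a contradiction. ∎

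Reduced realizations of $h(E)$ variables with $\beta\le E$ use finitely many graphs. By quantifier elimination, for each $d$ and $E$ there is thus one finite Boolean combination of polynomial equations and inequalities that decides realizability when applied to all small subsets of variables. It is the counterpart of the tetrad conditions for graphs with $E$ extra edges.

### 4.3 Calculation of a minimal realization

We count exact arithmetic operations, comparisons, and extractions of real roots of univariate polynomials. We use the following result of Basu, Pollack and Roy [14]. A system of $s$ polynomial equations and inequalities, of degree at most $\delta\ge2$ in $n$ real unknowns, can be decided in $s^{n+1}\delta^{\mathcal{O}(n)}$ operations. If it is feasible, a solution is returned in terms of a root of a univariate polynomial of degree $\delta^{\mathcal{O}(n)}$.

**Theorem 3.** Given $P$ and $E$, one can construct a realization with invertible couplings and $\beta\le E$, or determine that none exists, in $2^{\mathrm{poly}(d,E)}N^{\mathcal{O}(1)}$ such operations. Trying $E=0,1,2,\dots$ yields a realization with $\beta=\mathrm{cyc}(P)$.

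*Proof.* We add the variables one at a time. Let $V$ be the current set, let $u$ be its newest variable, and let $R$ be a reduced realization of the others.

While $|V|>h(E)$, search for a pattern. If there is none, Proposition 2 shows that $\mathrm{cyc}(P)>E$. Otherwise, record $R$ and the pattern, remove $D$ from $V$, and reduce $R$ again. By Proposition 1, this does not change the answer.

When the loop ends, $R$ has $2^{\mathcal{O}(E+1)}$ nodes. Suppose that $P_V$ has a reduced realization $T$ with $\beta\le E$. By Theorem 1, applied on $V\setminus u$, the models $R$ and $T$ differ in $\mathcal{O}(E+1)$ nodes. We enumerate:

- the unshared nodes of $R$, and which of them survive in $T$;
- the new nodes of $T$, and the edges among its unshared nodes;
- the node that represents $u$.

There are $2^{\mathcal{O}((E+1)^2)}$ choices, and we keep those with $\beta\le E$.

For each choice, the unknowns are the blocks of $J^T$ among unshared nodes, together with a change of coordinates at $u$. These are $\mathcal{O}(d^2(E+1))$ real numbers. The principal submatrix on the shared nodes is known and positive definite. After it is eliminated, positive definiteness, invertibility of couplings, and equality with $P_V$ become $d^22^{\mathcal{O}(E+1)}$ polynomial conditions of degree $\mathcal{O}(d(E+1))$. By [14], all choices can be examined in $2^{\mathrm{poly}(d,E)}$ operations.

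If no choice is feasible, then $\mathrm{cyc}(P)>E$. Otherwise, restore the removed variables in reverse order by Proposition 1, reducing after each step. ∎

## 5 Limits of local tests

### 5.1 Size of the tests

Theorem 1 might suggest that subsets of size $\mathcal{O}(E)$ suffice. Positive definiteness of the hidden variables prevents this.

**Theorem 4.** Consider models with invertible couplings.

(a) For $d\ge2$ and $n=2^m\ge4$, there is a covariance $P$ on $n+1$ variables whose proper marginals all have $\mathrm{cyc}\le6m$, while $\mathrm{cyc}(P)\ge cn-1$ for an absolute constant $c>0$. Hence the least valid bound in Theorem 2 is $2^{\Theta(E)}$ as $E\to\infty$.

(b) For $d=1$ and $E\ge21$, the least valid bound exceeds $\lfloor E/7\rfloor^2$.

*Proof of (a).* Take a complete binary tree with independent standard normal variables $s_1,\dots,s_n$ associated with its leaves. The first two coordinates of an internal node are the sums of the $s_i$ below its two children. The first coordinate of leaf $i$ is $s_i$ plus noise of variance $1/n$. All other coordinates are independent standard normals. Attach one more leaf $y$ to the root. Its first coordinate is $\sum_i s_i$ plus noise of variance $1/2$, and its other coordinates are independent with variance $2$.

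In this degenerate process, each child is a linear function of its parent plus independent noise. Add $\eta I$ to every transition matrix and every noise covariance. For small $\eta>0$, this gives a tree model $R$ with invertible couplings. Let $\Xi$ be its full covariance with $I$ subtracted from the diagonal block of $y$, and let $P$ be the restriction of $\Xi$ to the $n$ leaves and $y$.

A *frontier* is a set of nodes of the binary tree meeting each root-to-leaf path exactly once. For a leaf $v$, let $\Phi_v$ be the $m$ siblings of the non-root nodes on the path to $v$. The following statements hold at $\eta=0$, and hence for all sufficiently small $\eta$.

1. $P\succ0$, because $n-\frac12>n/(1+1/n)$.
2. $\Xi$ is positive definite on $\Phi_v\cup\{y\}$. Indeed, $\Phi_v$ explains at most $n-1$ of the variance $n-\frac12$ assigned to the first coordinate of $y$.
3. $\Xi$ has a negative direction on $\Phi\cup\{y\}$ for every frontier with $|\Phi|<n/2$. To see this, subtract from the first coordinate of $y$ all the partial sums stored in $\Phi$. The resulting quadratic form is at most $\frac12+|\Phi|/n-1<0$.

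Fix such an $\eta$. The marginal omitting $y$ is realized by a tree. For the marginal omitting a leaf $v$, use statement 2 to generate $x_y$ as a linear function of $x_{\Phi_v}$ plus nondegenerate noise. This gives the correct covariances with all leaves other than $v$. Compute the linear function by a chain of $m$ partial sums, dividing the noise equally among them. This adds at most $3m$ edges. After singular blocks are replaced as in Section 2.2, we have $\beta\le6m$.

Conversely, let $S$ be a reduced realization of $P$. Attach a leaf equal to $x_y$ plus noise of covariance $I$, and make it visible in place of $y$. The result has the same visible covariance as $R$, so Theorem 1 applies with $k\le4\beta(S)+1$. Let $\Phi$ consist of the highest node of $M$ on each root-to-leaf path. Either $\Phi$ is the root, or each of its nodes has an unshared parent. Thus $|\Phi|\le2C_0k+1$.

On $\Phi\cup\{y\}$, the matrix $\Xi$ is the covariance of actual variables of $S$. Statement 3 now gives $2C_0(4\beta(S)+1)+1\ge n/2$, as required. For the last assertion, take $m=\lfloor E/6\rfloor$. ∎

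*Proof of (b).* Let $m=\lfloor E/7\rfloor\ge3$, and let $z_1,\dots,z_m$ have the singular covariance $\Omega=I-\mathbf{1}\mathbf{1}^{\top}/m$. The visible variables form $m$ large groups. Each member of group $j$ is $z_j$ plus independent noise of unit variance.

Suppose there is a realization with $\beta\le E$. Reduce it and attach cliques as in Theorem 1. For $a,b$ in one group, $F=e_a-e_b$ satisfies $PF=F$. If the groups are large enough, Lemma 1 applies to some pair in every group. Since $a$ is correlated with variables outside the pair, it is a leaf whose neighbor lies outside the support of $J^{-1}F$. Hence $J_{aa}=1$. After scaling, the neighbors of these $m$ leaves have covariance $\Omega$. They are distinct, since no two are perfectly correlated. This contradicts positive definiteness.

In a subset of at most $m^2$ variables, some group, say the first, has members $a_1,\dots,a_s$ with $s\le m$. Put $\sigma=z_2+\dots+z_m$ and $\alpha=\sum_i a_i$. The inverse covariance of $(z_2,\dots,z_m,a_1,\dots,a_s)$ has quadratic form

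$$\sum_{j\ge2}z_j^2+\sum_i a_i^2+\frac{((s+1)\sigma+\alpha)^2}{s+1}-\frac{\alpha^2}{s+1}.$$

The third term is the square of a linear form $\sum_j c_j\xi_j$ in $\nu\le2m$ variables. It is the minimum of $\nu\sum_{j=1}^{\nu}(\tau_j-\tau_{j-1}-c_j\xi_j)^2$ over hidden variables $\tau_j$, with $\tau_0=\tau_\nu=0$. The last term is the minimum of $(s+1)\omega^2-2\omega\alpha$ over one hidden variable $\omega$. This gives a model with at most $3\nu+s\le7m\le E$ edges. The remaining visible variables attach to it as leaves. ∎

### 5.2 Singular couplings

**Proposition 3.** Let $d\ge2$, and suppose that an edge may carry a singular block at no extra cost. For all $E$ and $h$, there is a covariance with no realization having $\beta\le E$, although each marginal on at most $h$ variables is realized on a forest.

*Proof.* Let $\mathcal{H}$ be a large cubic expander on $N$ vertices with girth greater than $h$ [15]. Give each vertex $a$ three standard normal variables $\xi_{a1},\xi_{a2},\xi_{a3}$, one for each incident edge. The two variables belonging to an edge have correlation $1/2$, and different edges are independent. With independent unit noises, set

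$$\tau_a=\xi_{a1}+\xi_{a2}+\text{noise},\qquad \chi_a=\tau_a+\xi_{a3}+\text{noise}.$$

Represent $a$ by a path of three nodes with states $(\xi_{a1},\xi_{a2})$, $(\tau_a,\xi_{a3})$ and $\chi_a$, padded to dimension $d$ with independent coordinates. Only the last node is visible. A set of at most $h$ vertices induces a forest in $\mathcal{H}$, and its nodes then form a forest model.

Suppose the whole covariance has a realization with $\beta\le E$. Deleting at most $E$ nodes leaves a forest. Deleting one more leaves components with at most $N/2$ visible nodes each. We can therefore split the visible variables into two sets, each of size at least $N/3$, that are conditionally independent given the deleted nodes. Their cross-covariance has rank at most $d(E+1)$.

On the other hand, this cross-covariance contains one half of the adjacency matrix of the corresponding cut of $\mathcal{H}$. By expansion and bounded degree, the cut contains an induced matching of size proportional to $N$. Its rank is at least that size, which is a contradiction for large $N$. ∎

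## 6 Discussion

For a common state dimension and invertible couplings, we have extended three basic properties of latent trees to graphs with $E$ extra edges. Reduced realizations are unique outside $\mathcal{O}(E)$ nodes. Realizability is decided by marginals of bounded size. The number of edges that the embedded trees algorithm must cut can be minimized exactly, with an operation count whose exponent in $N$ does not depend on $E$.

Several questions remain. For scalar states, we have shown only that the size of the tests lies between order $E^2$ and $2^{\mathcal{O}(E+1)}$. Our constants are not optimized, and do not recover the value four for trees. Theorem 3 counts exact real operations, and does not bound bit complexity. Finally, all of our results concern exact covariances; stability under sampling error and best approximation with $E$ extra edges are not addressed.
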